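# Detecting Cycles in Dynamic Graphs of Any Dimension with Constant Expected Overhead over Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Let G be a digraph with n vertices and m edges, each edge labeled by k integers stored in b-bit words. A zero cycle is a closed walk whose labels sum to the zero vector. Kosaraju and Sullivan detect zero cycles in O(Zn log n) time, where Z is the cost of a linear program. Later work lowered this to O(Z min(n,k)). We give a Las Vegas algorithm with expected time O(Z), where the constant does not depend on k. Here Z is the worst-case cost of a linear program with O(m) variables, O(m+k) constraints and O(mkb) bits in total. It is assumed to grow at least like a fixed power of m greater than one. The algorithm finds every edge that lies on a zero cycle. We also solve the problem deterministically with a single linear program, which has O(mk) variables and nonzero coefficients.

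## 1 Introduction

Regular VLSI arrays and systems of uniform recurrences give rise to dynamic graphs [6,8]. Such a graph is obtained by repeating a finite pattern at every point of a k-dimensional grid. It is specified by a finite digraph whose edge labels are the integer offsets between grid points. The dynamic graph has a cycle exactly when the finite digraph has a zero cycle.

Iwano and Steiglitz [6] treated special cases in two dimensions. Kosaraju and Sullivan [9] solved the general problem in O(Zn log n) time, and the cases k = 2 and k = 3 in O(Z) time. They asked how few linear programs the general case needs. Their method, like that of Karp, Miller and Winograd [8], splits the digraph by linear programming and recurses on the parts.

Cohen and Megiddo [2] gave a decomposition that lowers the dimension at each level, and obtained strongly polynomial algorithms for fixed k. Brázdil et al. [1], studying vector addition systems, use one linear program per recursive call and bound the depth in terms of the dimension. These ideas give O(Z min(n,k)), which is the best bound in terms of Z that we know of for unrestricted k.

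We remove the factor min(n,k). Our main result, Theorem 5.3, is a randomized algorithm that never errs and runs in expected time O(Z). Thus the bound proved in [9] for two and three dimensions holds in expectation when k is part of the input.

As in [9], we measure a linear program by its numbers of variables, constraints and bits. We assume that the labels are integers stored in words of a common length, and that Z grows superlinearly in m (Definition 2.6). Our programs have the same order of size as those of [9] in all three measures, but their subdeterminants can be larger. The improvement therefore applies to the value of Z used in [9] and to strongly polynomial bounds such as [10]. We claim no improvement when the solver is charged by subdeterminants or by numerical accuracy, as in [7].

The earlier recursions are slow when one large component sheds small parts over many levels. We pass over all those levels at once. A root supplies a commodity along the edges of a circulation, and the circulation consumes that commodity. A linear program finds the least outside subsidy that lets the root serve more than half of the digraph. For a random root, with probability above 1/2, two more linear programs then cut the problem into parts of at most half the size.

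Two ingredients are familiar from other settings. Enforcing connectivity by an auxiliary flow with large capacities is a device from integer programming [5]. A random root that tends to stay in the largest part is used for decremental strong connectivity in [11].

Section 2 fixes the terminology and the cost model. Section 3 shows that one linear program suffices if it may have O(mk) variables. Section 4 develops the rooted programs, which have O(m) variables, and section 5 gives the main algorithm. Section 6 lists open problems.

## 2 Circulations and Linear Programs

**Definition 2.1** A *labeled digraph* (G,T) consists of a digraph G = (V,E) and a map $T:E\to\mathbf Z^k$, with $k\ge1$. Loops and parallel edges are allowed, and there are no isolated vertices. Let $n=|V|$ and $m=|E|$, and let the integer $W\ge1$ bound the absolute values of the label coordinates. Put

$$N=m^2(mW)^k .$$

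A *zero cycle* is a nonempty closed walk whose labels sum to zero. Edges may be repeated.

Write IN(v) and OUT(v) for the edges entering and leaving v, and G[U] for the subgraph induced by U. For a vector x and a set F of indices, x(F) is the sum of the entries indexed by F. A *circulation* is a vector $x\in\mathbf R^E_{\ge0}$ with x(IN(v)) = x(OUT(v)) for all v. It is a *zero circulation* if also $\sum_e x_eT(e)=0$. Its *support* is the subgraph formed by the edges with $x_e>0$ and their ends. Every connected component of the support is strongly connected.

We begin with some standard facts.

**Lemma 2.2** *Every zero circulation x can be written as $\sum_i\alpha_ig_i$, where $\alpha_i>0$, each $g_i$ is an integral zero circulation, and $\sum_i g_i(E)\le N$. In particular, $g=\sum_i g_i$ is an integral zero circulation with the same support as x and with $g(E)\le N$.*

Proof: Let A be the incidence matrix of G with the k rows of labels appended. The incidence matrix is totally unimodular. Expanding along the label rows therefore bounds every subdeterminant of A by $(mW)^k$ in absolute value.

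The zero circulations form the pointed cone $\{x\ge0: Ax=0\}$. By Cramer's rule, each extreme ray contains a nonzero integral vector with entries at most $(mW)^k$. By Carathéodory's theorem, x is a positive combination of at most m such vectors. ∎

**Definition 2.3** An edge is *live* if it lies on a zero cycle. The *blocks* of (G,T) are the connected components of the subgraph formed by the live edges. To *find the blocks* means to output each block together with a rational zero circulation whose support is that block.

A zero cycle exists iff there is a block.

**Lemma 2.4** *(a) If a nonzero zero circulation has connected support, then some zero cycle of length at most N uses exactly the edges of that support.*

*(b) Every block is the support of a zero circulation.*

*(c) Let $H_1,\dots,H_q$ be vertex-disjoint subgraphs of G such that every block of G lies in one of them. Then the blocks of G are exactly the blocks of the $H_i$.*

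Proof: For (a), take g from Lemma 2.2 and follow an Euler tour of the multigraph with $g_e$ copies of each edge e.

Every zero cycle lies within one block. For (b), choose a zero cycle through each edge of the block and add their edge multiplicities. For (c), note that G and the union of the $H_i$ have the same zero cycles. ∎

**Definition 2.5** The *support LP* of a labeled digraph maximizes $\sum_e t_e$ over zero circulations x and vectors t with $0\le t_e\le1$ and $t_e\le x_e$.

Zero circulations can be added and scaled. Hence the support of an optimal x contains the support of every zero circulation. This way of finding a maximum support is well known [4].

**Definition 2.6** Let each label coordinate of the input be stored in a word of $b\ge\log_2(4mkW)$ bits. We keep k and b fixed when passing to subgraphs.

Let Z(m) bound the time needed to find optimal primal and dual solutions of any feasible, bounded linear program with O(m) variables, O(m) inequalities, O(m+k) equations and encoding length O(mkb). A program is encoded by listing its nonzero coefficients, and time is counted in arithmetic operations. We assume that $Z(m)\ge m(k+\log m)$, and that for some constant $\gamma>0$,

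$$Z(m)/m^{1+\gamma}\ \text{ is nondecreasing in } m. \tag{1}$$

We write Z for the value of this function at the size of the input.

The programs of [9] belong to this class. Dependent equations can be discarded in $O((m+k)m^2)$ operations, after which a program and its dual both have O(m) variables and constraints. Vaidya's bound [12], in the form used in [9], then gives $Z(m)=O(m^3L)$ with $L=mkb$. The strongly polynomial bound in the preprint [10] gives $Z(m)=O(km^2+m^{50})$. Both bounds satisfy (1) with γ = 1.

## 3 Zero Cycles by a Single Linear Program

A zero circulation may fail to give a zero cycle because the labels of different components cancel. We can forbid this by recording the grid positions at which each edge is used. The resulting program is a primal counterpart of affine scheduling on a bounded domain, as studied by Feautrier [3].

**Theorem 3.1** *The blocks of (G,T) can be found deterministically by solving one linear program. It has O(mk) variables, constraints and nonzero coefficients. Its coefficients are integers of absolute value at most mW.*

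Proof: Put $R=(mW)^{k+2}$, so that $R\ge NW$. For each edge e use scalars $x_e,t_e$ and a vector $p_e\in\mathbf R^k$. Maximize $\sum_e t_e$ subject to the following constraints.

1. x is a circulation, $0\le t_e\le1$ and $t_e\le x_e$.
2. Every coordinate of $p_e$ lies between $-Rx_e$ and $Rx_e$.
3. For every vertex v, $\sum_{e\in IN(v)}(p_e+x_eT(e))=\sum_{e\in OUT(v)}p_e$.

Express $Rx_e$ by a chain of k+2 auxiliary variables, each mW times its predecessor. The program then has the stated size.

Consider a feasible solution. By constraint 2, p vanishes outside the support of x. Sum constraint 3 over the vertices of one component of the support. The p terms cancel, so the restriction of x to this component is a zero circulation. By Lemma 2.4(a), every edge of the support is live.

Conversely, by Lemma 2.4 each block is traced by a zero cycle of length at most N. Let $x_e$ count the traversals of e. Define the *position* at any moment as the sum of the labels traversed so far, and let $p_e$ be the sum of the positions just before the traversals of e.

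Positions have coordinates of absolute value at most NW, which gives constraint 2. Each arrival at a vertex is followed by a departure from the same position. The last arrival matches the first departure because the labels sum to zero. This gives constraint 3.

Adding these solutions over the blocks, we may take $t_e=1$ on all live edges. So the support of an optimal x consists of exactly the live edges, and the restrictions of x to its components are the required circulations. ∎

This program has O(mkb) bits, but it has about k times as many variables as Definition 2.6 permits. To obtain the bound O(Z) we need a different construction.

## 4 Rooted Plans in Labeled Digraphs

In this section G is strongly connected and has at least one edge, so $n\le m$. Put

$$M=32m^4N .$$

For a circulation x and a set S of vertices, let $\mathrm{vol}_x(S)=\sum_{v\in S}x(OUT(v))$. Let $\delta_x(S)$ be the total value of x on the edges entering S from outside. Conservation gives $\delta_x(S)=\delta_x(V\setminus S)$. We write $\mathbf 1_v$ for the unit vector at v.

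**Definition 4.1** Let r be a vertex. An *r-plan* is a triple (x,z,η), where x is a zero circulation, $z\in\mathbf R^V_{\ge0}$ and $\eta\ge0$, such that

$$\mathrm{vol}_x(S)+z(S)\le\eta|S|+M\delta_x(S)\qquad\text{for all } S\subseteq V\setminus\{r\}. \tag{2}$$

We call z the *reserve* of the plan and η its *cost*.

One may think of r as having an unlimited supply of a commodity, of which edge e can carry $Mx_e$ units. Every other vertex v receives a subsidy η. It consumes $x(OUT(v))$ units and must have $z_v$ units left over. The next lemma makes this precise, and shows that r-plans can be described with O(m) variables.

**Lemma 4.2** *Condition (2) holds iff there is a vector $y\in\mathbf R^E$ with $0\le y\le x$ such that*

$$x(OUT(v))+z_v\le\eta+M\,y(IN(v))-M\,y(OUT(v))\qquad\text{for all } v\ne r .$$

Proof: Summing these inequalities over S gives (2).

For the converse, give edge e capacity $Mx_e$. Add a source, with an arc of infinite capacity to r and an arc of capacity η to every other vertex. Add a sink, with an arc of capacity $d_v=x(OUT(v))+z_v$ from every $v\ne r$.

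A finite cut has some set $S\subseteq V\setminus\{r\}$ on the side of the sink. Its capacity is

$$\eta|S|+M\delta_x(S)+\sum_{v\notin S,\ v\ne r}d_v ,$$

which by (2) is at least $\sum_{v\ne r}d_v$. So a maximum flow saturates all arcs into the sink. Let y be its restriction to E, divided by M. ∎

**Definition 4.3** Let ρ(r,v) be the least cost of an r-plan with reserve $\mathbf 1_v$.

This is the optimum of a linear program, so it is attained. The plan $(0,\mathbf 1_v,1)$ shows that $\rho(r,v)\le1$.

Plans with the same root can be added and scaled. A plan also remains a plan if its cost is raised, or if its reserve is lowered while staying nonnegative. This gives two facts.

- **(P1)** If (x,z,η) is an r-plan and $z_v>0$, then $\rho(r,v)\le\eta/z_v$.
- **(P2)** Every $z\ge0$ is the reserve of an r-plan of cost $\sum_v z_v\rho(r,v)$.

We need four more properties. The first two relate plans to blocks.

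**Lemma 4.4** *If $v\ne r$ and ρ(r,v) = 0, then r and v lie in the same block.*

Proof: Take an r-plan $(x,\mathbf 1_v,0)$. Condition (2) for S = {v} shows that v is in the support of x.

The vertex set S of any component of the support has $\mathrm{vol}_x(S)>0$ and $\delta_x(S)=0$. By (2) it must contain r. Thus the support is connected and contains both r and v. Apply Lemma 2.4(a). ∎

**Lemma 4.5** *Let u and v lie in the same block, and let (x,z,η) be an r-plan with $z_u\ge1$. Then there is an r-plan of cost η with reserve*

$$z'=z-\mathbf 1_u+(1-N/M)\mathbf 1_v .$$

Proof: By Lemmas 2.4(b) and 2.2, the block is the support of an integral zero circulation g with $g(E)\le N$. We check (2) for $(x+g/M,z',\eta)$ by comparing it with (2) for the given plan.

If S contains no vertex of the block, neither side changes. If S contains all of them, the right side is unchanged and the left side changes by $(g(E)-N)/M\le0$.

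In the remaining case some edge of the block enters S, so $\delta_g(S)\ge1$. The right side then grows by at least 1. The left side grows by at most $N/M+(1-N/M)=1$. ∎

The third property says that a zero circulation on vertices that are cheap to reach makes the root's component much cheaper to reach. Its support need not be connected.

**Lemma 4.6** *Let H be the support of a zero circulation, and suppose that $\rho(r,u)\le\eta$ for every vertex u of H. If r and v lie in the same component of H, then $\rho(r,v)\le\eta N/M$.*

Proof: Let g be an integral zero circulation with support H and $g(E)\le N$. Put $z_u=g(OUT(u))/M$ for all u. By (P2) there is an r-plan $(x,z,\eta')$ with $\eta'\le\eta N/M$.

Let $S\subseteq V\setminus\{r\}$. If $v\in S$, then an edge of H enters S. Hence $\mathbf 1_v(S)\le\delta_g(S)$ in every case, and

$$\mathrm{vol}_{x+g/M}(S)+\mathbf 1_v(S)=\mathrm{vol}_x(S)+z(S)+\mathbf 1_v(S)\le\eta'|S|+M\delta_x(S)+\delta_g(S).$$

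The last two terms add up to $M\delta_{x+g/M}(S)$. So $(x+g/M,\mathbf 1_v,\eta')$ is an r-plan. ∎

The last property lets us change the root. The loss is only a factor 8m, however small the costs are.

**Lemma 4.7** *For all vertices r, u and v,*

$$\rho(u,v)\le8m\max(\rho(r,u),\rho(r,v)).$$

Proof: Let η be the maximum on the right. If $\eta\ge1/(4m)$, the claim follows from $\rho(u,v)\le1$. So assume that $\eta<1/(4m)$.

By (P2) there is an r-plan $(x,\mathbf 1_u+\mathbf 1_v,2\eta)$. Write $x=\sum_i\alpha_ig_i$ as in Lemma 2.2, and truncate the coefficients:

$$x'=\sum_i\min\Big(\alpha_i,\frac1{2M}\Big)g_i .$$

Then x′ is a zero circulation with $x'\le x$ and $x'(E)\le N/(2M)\le1/4$. We claim that $(x',\tfrac14\mathbf 1_v,2\eta)$ is a u-plan.

Let $S\subseteq V\setminus\{u\}$. For the new triple, the left side of (2) is at most 1/2. So we may assume that $\delta_{x'}(S)<1/(2M)$.

Each $\delta_{g_i}(S)$ is a nonnegative integer. It must therefore be zero whenever $\alpha_i\ge1/(2M)$. The other coefficients were not changed, so

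$$\delta_x(S)=\delta_{x'}(S)<\frac1{2M}.$$

Suppose that $r\in S$. Then $V\setminus S$ contains u but not r. Condition (2) for the r-plan, applied to $V\setminus S$, gives

$$1\le2\eta m+M\delta_x(S)<\tfrac12+\tfrac12 ,$$

which is impossible.

Thus $r\notin S$, and (2) holds at S for the r-plan. Passing to the new triple leaves the right side unchanged and does not increase the left side. This proves the claim, and (P1) gives $\rho(u,v)\le8\eta$. ∎

## 5 Zero Cycles in Labeled Digraphs of Any Dimension

We continue to assume that G is strongly connected and has an edge. The main step reduces the problem to subgraphs with at most m/2 edges each.

**Definition 5.1** Let $w_v\ge1$ be the out-degree of v, so that w(V) = m. A set S of vertices is *heavy* if $w(S)>m/2$. Equivalently, $w(S)\ge h$, where $h=\lfloor m/2\rfloor+1$.

The *radius* μ(r) is the least t for which $\{v:\rho(r,v)\le t\}$ is heavy. A vertex r is *bad* if $\{u:\mu(u)<\mu(r)\}$ is heavy.

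The quantities ρ and μ occur only in the analysis. In the algorithm, r-plans are described by the constraints of Lemma 4.2.

**Algorithm SPLIT(G,T,r)**

Input: A strongly connected labeled digraph with at least one edge, and a vertex r.
Output: Fail, or a list of subgraphs called *pieces*. One block may also be reported.

```
1. SOLVE LP1: minimize η over the r-plans (x,z,η)
      with z_v ≤ 1 for all v and w·z ≥ h.
   LET η1 be the optimum and LET η2 := 2m²·η1
2. SOLVE LP2: maximize Σ t_v over real vectors t and
      r-plans (x,z,η2) with t_v ≤ 1 and t_v ≤ z_v for all v.
   LET φ_v be the multiplier of t_v ≤ z_v
      in an optimal dual solution
3. CHOOSE τ in [1/2, 1) so that no φ_v lies in (τ, τ + 1/(4m)]
4. LET U := {v : φ_v ≤ τ}
5. SOLVE the support LP of G[U] and LET C be the set of
      components of the support found
6. LET D be the set of strongly connected components
      of G[V − U] that contain an edge
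7. IF η1 = 0 THEN REPORT the support from line 5, if nonempty,
      with its circulation, and RETURN D
8. IF some member of C has a heavy vertex set THEN RETURN Fail
9. RETURN C ∪ D
```

LP1 is feasible, since we may take x = 0, η = 1 and all $z_v=1$. LP2 is feasible with x, z and t all zero. Both programs are bounded.

A value τ exists because the interval (1/2,1] is the disjoint union of 2m intervals of the form in line 3, while there are at most m values $\varphi_v$.

**Theorem 5.2** *SPLIT takes O(Z(m)) time and returns Fail only if r is bad. If it does not fail, its pieces are vertex-disjoint and strongly connected, and each has at most m/2 edges. The blocks of G are then the blocks of the pieces, together with the reported subgraph if there is one.*

Proof: We first establish three properties of U.

- (i) U is heavy.
- (ii) $\rho(r,v)\le\eta_2\le2m^3\mu(r)$ for all $v\in U$.
- (iii) A block with a vertex in U has all its vertices in U.

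*Consequences of duality.* Let P be the set of reserves of r-plans of cost $\eta_2$. Let $t^*$ and $z^*$ come from an optimal solution of LP2.

Since $t_v$ is a free variable, the multiplier of $t_v\le1$ is $1-\varphi_v$. Thus $0\le\varphi_v\le1$. Moving these two families of constraints into the objective, with their optimal multipliers, turns the objective into

$$\sum_v(1-\varphi_v)+\varphi\cdot z .$$

By linear programming duality, $z^*$ maximizes this expression over P. The maximum equals the optimum of LP2, which is at most n. Therefore

$$\varphi\cdot z\le\varphi\cdot z^*\le m\qquad\text{for all } z\in P. \tag{3}$$

If $v\in U$, then $1-\varphi_v>0$, and complementary slackness gives $t^*_v=1$. Hence

$$z^*_v\ge1\qquad\text{for all } v\in U. \tag{4}$$

*Proof of (i).* Let $\hat z$ be the reserve in an optimal solution of LP1, and let $Y=\{v:\hat z_v\ge1/m\}$. If Y = V, then Y is heavy. Otherwise

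$$h\le w\cdot\hat z<w(Y)+w(V\setminus Y)/m\le w(Y)+1,$$

and Y is heavy because w(Y) is an integer.

Scaling the plan shows that $2m^2\hat z\in P$. For $v\in Y$, inequality (3) then gives $2m\varphi_v\le m$, so $\varphi_v\le1/2$. Thus $Y\subseteq U$.

*Proof of (ii).* The first inequality follows from (4) and (P1). For the second, apply (P2) to the indicator vector of the heavy set $\{v:\rho(r,v)\le\mu(r)\}$. This gives a feasible solution of LP1 of cost at most mμ(r). So $\eta_1\le m\mu(r)$.

*Proof of (iii).* Let u and v lie in the same block, with $u\in U$. By (4) and Lemma 4.5, the vector $z^*-\mathbf 1_u+(1-N/M)\mathbf 1_v$ belongs to P. By (3), $(1-N/M)\varphi_v\le\varphi_u$. Since $\varphi_v\le1$, we get

$$\varphi_v\le\varphi_u+N/M\le\tau+1/(4m).$$

The choice of τ forces $\varphi_v\le\tau$, so $v\in U$.

We now examine the output. The members of C and D are vertex-disjoint and strongly connected. By (iii), every block lies in G[U] or in G[V − U]. By Lemma 2.4(b), a block of the first kind lies in a member of C. A block of the second kind is strongly connected, so it lies in a member of D. Thus Lemma 2.4(c) applies to C ∪ D. By (i), each member of D has at most $w(V\setminus U)<m/2$ edges.

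*The case $\eta_1=0$.* By (ii) and Lemma 4.4, every vertex of U either equals r or shares a block with r.

Suppose that r lies in a block K. Since U is nonempty, (iii) shows that U is the vertex set of K. The support found in line 5 contains K and has no further vertices, so it is connected. By Lemma 2.4(a) it equals K.

Suppose instead that r lies in no block. Then U = {r}. A nonempty support would consist of loops at r and would give a zero cycle through r. So the support is empty. In both cases line 7 is correct.

*The case $\eta_1>0$.* If line 9 is reached, no member of C has a heavy vertex set. Each member therefore has at most m/2 edges, and the output is as claimed.

Suppose that SPLIT fails, and let S be the heavy vertex set of a member of C. Fix $u\in S$. By (ii) and Lemma 4.7,

$$\rho(u,v)\le16m^4\mu(r)\qquad\text{for all } v\in U .$$

Apply Lemma 4.6 with root u to the support found in line 5. It gives

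$$\rho(u,v)\le16m^4\mu(r)\,N/M=\mu(r)/2\qquad\text{for all } v\in S .$$

Since S is heavy, $\mu(u)\le\mu(r)/2$. Also $\mu(r)\ge\eta_1/m>0$. Thus $\mu(u)<\mu(r)$ for every u in the heavy set S, and r is bad.

*Running time.* Each of the three programs has at most 4m+1 variables, O(m) inequalities and O(m+k) equations. The labels contribute O(mkb) bits. The number $M=32m^6(mW)^k$ has O(kb) bits and occurs at most 2m times in the constraints of Lemma 4.2. So LP1 and the support LP have encoding length O(mkb).

The optimum $\eta_1$ is attained at a vertex of LP1, and so it is a ratio of two subdeterminants of the data of LP1. Each of these is at most the product of the 1-norms of its rows. Hence $\eta_1$ has O(mkb) bits.

In LP2 we keep η as a variable and add the equation $\eta=\eta_2$, so that this number is written only once. Then LP2 also has encoding length O(mkb).

The remaining work consists of writing the programs, sorting the $\varphi_v$ and finding components. It takes $O(m(k+\log m))$ operations. ∎

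The complete algorithm draws roots until SPLIT succeeds. For a general input we run it on each strongly connected component that contains an edge. Each call uses the values of m, N, M and w belonging to its own subgraph.

**Algorithm BLOCKS(G,T)**

Input: A strongly connected labeled digraph with at least one edge.
Output: Its blocks, each with a zero circulation supported on it.

```
1. REPEAT
2.    LET r be the tail of a uniformly random edge of G
3.    CALL SPLIT(G,T,r)
4. UNTIL the call does not return Fail
5. FOR EACH piece H returned DO CALL BLOCKS(H, T restricted to H)
```

**Theorem 5.3** *Let (G,T) have integer labels of any dimension k, and let Z be as in Definition 2.6, satisfying (1). Then BLOCKS finds all blocks, and so decides whether there is a zero cycle, in expected time O(Z). Its output is always correct. The implied constant depends only on γ.*

Proof: Correctness follows from Theorem 5.2 by induction on the number of edges.

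We claim that the bad vertices have total out-degree less than m/2. If there are any, choose a bad vertex r of least radius. The set $\{u:\mu(u)<\mu(r)\}$ is heavy and contains no bad vertex, which proves the claim.

Line 2 chooses v with probability $w_v/m$. So each call of SPLIT fails with probability less than 1/2, whichever optimal solutions the solver returns. A call of BLOCKS on m′ edges therefore takes expected time O(Z(m′)), not counting its recursive calls.

Now let m be the number of edges of the input. The subgraphs at recursion depth j are edge-disjoint, and their numbers of edges $m_i$ are at most $m/2^j$. By (1),

$$\sum_iZ(m_i)\le Z(m)\sum_i(m_i/m)^{1+\gamma}\le2^{-\gamma j}Z(m).$$

This holds for every outcome of the earlier random choices. Summing over j bounds the expected time by $O(Z/(1-2^{-\gamma}))$. ∎

If we assume only that Z(m)/m is nondecreasing, the same calculation gives expected time O(Z log m).

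The method also covers the cycles relevant to [1].

**Theorem 5.4** *The existence of a nonempty closed walk whose label sum is nonnegative in every coordinate can be decided without error in expected time O(Z). Here Z is as in Definition 2.6 and satisfies (1), but the programs may have O(m+k) inequalities.*

Proof: Replace the condition $\sum_ex_eT(e)=0$ by $\sum_ex_eT(e)\ge0$ throughout, and define live edges and blocks accordingly. An extreme ray of the new cone is determined by its support and by some of the rows of A. So Lemma 2.2 holds with the same N.

Lemma 2.4, the support LP, and the arguments of sections 4 and 5 use only Lemma 2.2 and the fact that the admissible circulations form a polyhedral cone. They apply unchanged. ∎

By Dickson's lemma, a vector addition system with states has an infinite run from some configuration iff its digraph has such a walk. So the same bound holds for deciding whether it terminates from every configuration.

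## 6 Conclusions and Open Problems

In the cost model of Definition 2.6, neither the dimension nor the number of vertices need appear as a factor in front of Z. Three questions remain.

The choice of root is our only use of randomness. Can a good root be found deterministically in O(Z) time?

Theorem 3.1 uses one program with O(mk) variables, while Theorem 5.3 uses programs with O(m) variables on shrinking subgraphs. Does a constant number of programs with O(m) variables suffice?

Finally, can the large coefficient M be avoided? A reduction that increased the logarithm of the largest subdeterminant by only a constant factor would extend the bound to solvers charged by that quantity.
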